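# A Short Proof of the Computational Lower Bound for Inferring Combinatorial Structures of Ising Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin, Wang and Lu (2020) showed that polynomially many oracle queries cannot detect a structure in a zero-field ferromagnetic Ising model when the signal is below a threshold set by the vertex overlap ratio. We give a short, self-contained proof of their theorem in full generality, with an explicit constant and a non-asymptotic risk bound. Deleting one edge in the high-temperature expansion bounds all spin correlations. One application of the Cauchy–Schwarz inequality then shows that any query has nearly its null expectation under almost every alternative.

## 1. Introduction

An Ising model describes the dependence among $d$ binary variables by a graph. A basic inference question is whether this graph is empty or contains a given structure, such as a clique, at an unknown location. Scanning all locations is expensive, so one asks how strong the signal must be for an efficient test to succeed.

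The main theorem of Jin et al. (2020, Theorem 3.1) gives a lower bound on this signal strength in the oracle computational model. It applies to any family of structures whose vertex overlap ratio stays above one. The purpose of this paper is to prove that theorem by a short elementary argument.

**Related work:** The oracle model comes from the statistical queries of Kearns (1998). Feldman et al. (2013) derive lower bounds from pairwise correlations of likelihood ratios, by bounding the average correlation within the set of alternatives that one query can detect. Wang et al. (2015) develop the oracle model used here, and Lu et al. (2018) apply it to Gaussian graphical models. Apart from Jin et al. (2020), the closest work is Cao et al. (2018). They control Ising likelihood ratios through counts of Eulerian subgraphs, and their Appendix B gives an oracle lower bound. The supplementary appendix of Jin et al. (2020) was not available to us, so our comparisons of technique refer to these other papers.

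Several of our ideas are borrowed. The high-temperature expansion is due to van der Waerden (1941). Inequality (6) below is of the classical mean-field type; compare Fisher (1967) and Simon (1980). The resulting moment bound has the form given by the Gaussian inequality of Newman (1975). Tensor powers and high moments of pairwise correlations are used by Brennan et al. (2021) to bound statistical dimension. Diakonikolas et al. (2023) analyze a single query directly through its Fourier expansion, in a Gaussian setting. The oracle that returns null expectations is the standard one (Feldman et al., 2013). No result from these papers is assumed in our proof.

**Contributions:** (1) We bound the correlation between two alternatives by a two-term recursion for the moments of a single Ising model. This replaces the counting of Eulerian subgraphs and needs no estimate of a partition function. (2) We bound the effect of a query by one moment inequality. This removes the analysis of detectable sets of alternatives and of their worst-case average overlap. (3) We obtain the full theorem with an explicit constant, for adaptive and randomized algorithms, with the oracle's tolerance computed under the true distribution.

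**Notation:** Graphs have vertex set $[d]=\{1,\dots,d\}$ and are identified with their edge sets. The set of non-isolated vertices of $S$ is $V(S)$, and $V_{S,S'}=V(S)\cap V(S')$. For $A\subset[d]$ we put $x_A=\prod_{u\in A}x_u$. The symbol $\triangle$ denotes symmetric difference, $a\wedge b=\min\{a,b\}$, and logarithms are natural.

## 2. Background

### 2.1. Simple zero-field ferromagnetic Ising model

Fix $\theta>0$. The model with edge set $S$ is

$$
\mathbb P_S(\mathbf X=x)\ \propto\ \exp\Big(\theta\sum_{(u,v)\in S}x_ux_v\Big),\qquad x\in\{\pm1\}^d .
$$

Its expectation and variance are written $\mathbb E_S$ and $\operatorname{Var}_S$. The subscript $0$ refers to the empty graph, so $\mathbb P_0$ is uniform.

### 2.2. Oracle computational model

**Definition 2.1 (Oracle Computational Model).** An algorithm $\mathscr A$ makes at most $T$ queries $q:\{\pm1\}^d\to[-M,M]$, chosen adaptively from a query space $\mathcal Q_{\mathscr A}$. When the true graph is $S$, the answers $Z_q$ of an oracle $\mathcal O$ must satisfy, with probability at least $1-2\xi$,

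$$
|Z_q-\mathbb E_Sq|\le\tau_q(S)\qquad\text{for all }q\in\mathcal Q_{\mathscr A},
$$

where

$$
\tau_q(S)=\max\Big\{\frac{2M\lambda}{3},\ \sqrt{2\lambda\operatorname{Var}_Sq}\Big\},
\qquad
\lambda=\frac{\operatorname{cap}(\mathcal Q_{\mathscr A})+\log(1/\xi)}{n}.
\tag{1}
$$

Here $n$ is the sample size and $\xi\in(0,1/4)$. The capacity $\operatorname{cap}(\mathcal Q_{\mathscr A})$ is nonnegative, and equals $\log|\mathcal Q_{\mathscr A}|$ for a finite query space.

We omit the value $\xi=0$, for which the tolerance is infinite and the lower bound is trivial.

### 2.3. Combinatorial Structure Inference

Let $\mathcal C_0$ and $\mathcal C_1$ be disjoint families of graphs. The risk of testing $\mathcal C_0$ against $\mathcal C_1$ is

$$
\mathcal R_n(\mathcal C_0,\mathcal C_1,\mathscr A,\mathcal O,T)
=\inf_\psi\Big[\sup_{S\in\mathcal C_0}\mathbb P_S(\psi=1)+\sup_{S\in\mathcal C_1}\mathbb P_S(\psi=0)\Big],
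$$

where $\psi$ ranges over tests based on the interaction of $\mathscr A$ with $\mathcal O$. A constant test shows that the risk is at most one.

## 3. Main Results

We first recall two definitions of Jin et al. (2020), in the case of the empty null base that their theorem concerns.

**Definition 3.1 (Null-Alternative Separator).** Let $\mathcal C_0=\{\varnothing\}$. A null-alternative separator for $\mathcal C_1$ is a nonempty family of edge sets $\mathcal E\subset\mathcal C_1$.

**Definition 3.2 (Vertex Overlap Ratio).** Let $N_j(S)=|\{S'\in\mathcal E:|V_{S,S'}|=j\}|$ and $k=\max_{S,S'\in\mathcal E}|V_{S,S'}|$. The vertex overlap ratio of $\mathcal E$ is

$$
\zeta=\min_{S\in\mathcal E}\ \min_{0\le j\le k-1}\ \frac{N_j(S)}{N_{j+1}(S)},
\tag{2}
$$

where a quotient with zero denominator is $+\infty$. Since $N_k(S)>0$ for some $S$, the ratio $\zeta$ is finite.

**Theorem 3.1.** *Let $d\ge2$ and $\mathcal C_0=\{\varnothing\}$. Let $\mathcal E$ be a null-alternative separator for $\mathcal C_1$ with $\zeta>1$ and $|V(S)|\le s$ for all $S\in\mathcal E$. Let $\eta>0$, put $\kappa=1/(144(\eta+1))$, and suppose that*

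$$
\theta\le\frac{\kappa\log\zeta}{\log d}\sqrt{\frac{\log(1/\xi)}{n}}\ \wedge\ \frac1{4s}.
\tag{3}
$$

*Then for every algorithm $\mathscr A$ making at most $T\le d^\eta$ queries there is an oracle $\mathcal O$ such that*

$$
\mathcal R_n(\mathcal C_0,\mathcal C_1,\mathscr A,\mathcal O,T)\ge1-1/d .
$$

*For deterministic algorithms and tests, the risk equals one.*

*Proof of Theorem 3.1.* See Appendix A. □

Jin et al. (2020) assume (3) with the larger denominator $\log d+\log\zeta$, so their condition implies ours. In their regime, where $d\to\infty$ with $n$ and $\liminf\zeta>1$, Theorem 3.1 gives their conclusion $\liminf_{n\to\infty}\mathcal R_n=1$.

Their three examples, namely cliques, perfect matchings and nearest neighbor graphs, can be treated together using their computation of $\zeta$.

**Corollary 3.1 (Subgraph Detection).** *Let $H$ be a graph on $s=O(d^\alpha)$ vertices, none isolated, where $\alpha\in(0,1/2)$. Let $\mathcal C_1$ consist of the graphs containing a copy of $H$, and $\mathcal C_0$ of all others. Suppose that $T\le d^\eta$ and*

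$$
\theta\le\frac{(1/2-\alpha)\kappa}{\sqrt n}\wedge\frac1{4s}.
$$

*Then, for all large $d$, every algorithm has risk at least $1-1/d$ against some oracle.*

*Proof of Corollary 3.1.* Let $\mathcal E$ be the family of all copies of $H$. By symmetry, $N_j(S)$ is proportional to $\binom sj\binom{d-s}{s-j}$. Hence, for large $d$,

$$
\zeta=\min_{0\le j<s}\frac{(j+1)(d-2s+j+1)}{(s-j)^2}=\frac{d-2s+1}{s^2}\ge d^{1/2-\alpha}.
$$

As $\log(1/\xi)>1$, condition (3) holds. Enlarging the null from $\{\varnothing\}$ to $\mathcal C_0$ cannot decrease the risk. □

## 4. Conclusion

The computational lower bound follows from a recursion for spin correlations and a moment inequality for one query. The Ising model enters only through Lemma A.1. The vertex overlap ratio enters only through the tail bound (7). The same proof therefore applies to any prior on graphs with at most $s$ non-isolated vertices for which the overlap of two independent draws satisfies (7).

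## References

Brennan, M., Bresler, G., Hopkins, S. B., Li, J., and Schramm, T. Statistical query algorithms and low-degree tests are almost equivalent. In *COLT*, 2021. arXiv:2009.06107.

Cao, Y., Neykov, M., and Liu, H. High temperature structure detection in ferromagnets. arXiv:1809.08204, 2018.

Diakonikolas, I., Kane, D. M., Ren, L., and Sun, Y. SQ lower bounds for non-Gaussian component analysis with weaker assumptions. In *NeurIPS*, 2023.

Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S., and Xiao, Y. Statistical algorithms and a lower bound for detecting planted cliques. In *STOC*, 2013.

Fisher, M. E. Critical temperatures of anisotropic Ising lattices. II. General upper bounds. *Physical Review*, 162:480–485, 1967.

Jin, Y., Wang, Z., and Lu, J. Computational and statistical tradeoffs in inferring combinatorial structures of Ising model. In *ICML*, PMLR 119:4901–4910, 2020.

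Kearns, M. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6):983–1006, 1998.

Lu, H., Cao, Y., Yang, Z., Lu, J., Liu, H., and Wang, Z. The edge density barrier: Computational-statistical tradeoffs in combinatorial inference. In *ICML*, PMLR 80:3247–3256, 2018.

Newman, C. M. Gaussian correlation inequalities for ferromagnets. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 33:75–93, 1975.

Simon, B. Correlation inequalities and the decay of correlations in ferromagnets. *Communications in Mathematical Physics*, 77:111–126, 1980.

van der Waerden, B. L. Die lange Reichweite der regelmäßigen Atomanordnung in Mischkristallen. *Zeitschrift für Physik*, 118:473–488, 1941.

Wang, Z., Gu, Q., and Liu, H. Sharp computational-statistical phase transitions via oracle computational model. arXiv:1512.08861, 2015.

## A. Proof of Theorem 3.1

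Assume the hypotheses of the theorem. For $f:\{\pm1\}^d\to\mathbb R$ and $A\subset[d]$, put

$$
\hat f(A)=\mathbb E_0[f(\mathbf X)X_A],\qquad m_S(A)=\mathbb E_SX_A .
$$

We regard $\hat f$ and $m_S$ as Euclidean vectors indexed by the *nonempty* sets $A$. The monomials $x_A$ form an orthonormal basis under $\mathbb P_0$, so

$$
\mathbb E_Sf-\mathbb E_0f=\langle\hat f,m_S\rangle,\qquad \|\hat f\|^2=\operatorname{Var}_0f .
\tag{4}
$$

### A.1. Correlation of two alternatives

**Lemma A.1.** *For all $S,S'\in\mathcal E$, we have $0\le\langle m_S,m_{S'}\rangle\le2\theta^2|V_{S,S'}|^2$.*

*Proof of Lemma A.1.* Let $t=\tanh\theta\le\theta$, and let $\partial F$ be the set of odd-degree vertices of an edge set $F$. Since $e^{\theta x_ux_v}=(1+tx_ux_v)\cosh\theta$, the probability $\mathbb P_S(\mathbf X=x)$ is proportional to $\sum_{F\subset S}t^{|F|}x_{\partial F}$. Therefore

$$
m_S(A)=\frac{w(A)}{w(\varnothing)},\qquad w(A)=\sum_{F\subset S:\ \partial F=A}t^{|F|}.
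\tag{5}
$$

In particular $m_S(A)\ge0$, and $m_S(A)=0$ unless $A\subset V(S)$ and $|A|$ is even.

Fix $u\in A$. Every $F$ with $\partial F=A$ contains some edge $(u,v)$. For each $v$, deleting that edge is injective and leaves an edge set whose odd-degree vertices are $A\triangle\{u,v\}$. So (5) gives

$$
m_S(A)\le\theta\sum_{v:\,(u,v)\in S}m_S(A\triangle\{u,v\}).
\tag{6}
$$

For even $r\le d$, let $a_r$ be the maximum of $m_S(A)$ over $S\in\mathcal E$ and $|A|=r$. Suppose that $|A|=r\ge2$. At most $r-1$ terms in (6) have $v\in A$, and these involve sets of size $r-2$. The other terms, at most $s$ in number, involve sets of size $r$. As $s\theta\le1/4$,

$$
a_r\le(r-1)\theta\,a_{r-2}+\tfrac14a_r .
$$

Thus $a_r\le(r-1)\rho\,a_{r-2}$ with $\rho=4\theta/3$. Since $a_0=1$ and $(r-1)^2\le r(r-1)$, induction gives $a_r^2\le r!\,\rho^r$.

Let $j=|V_{S,S'}|$, so that $j\rho\le1/3$. Only even subsets of $V_{S,S'}$ contribute to the inner product, whence

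$$
\langle m_S,m_{S'}\rangle
\le\sum_{r=2,4,\dots}\binom jr r!\,\rho^r
\le\sum_{r=2,4,\dots}(j\rho)^r
\le\frac98(j\rho)^2=2\theta^2j^2. \qquad\square
$$

### A.2. Effect of one query

From now on $S$ and $S'$ are independent and uniform in $\mathcal E$. We write $\Pr$ and $\operatorname{Ave}$ for probability and expectation over this choice.

**Lemma A.2.** *Let $p\ge2$ be even and let $\varepsilon=9p\theta/\log\zeta$. For every $f:\{\pm1\}^d\to\mathbb R$,*

$$
\Pr\Big(|\mathbb E_Sf-\mathbb E_0f|>\varepsilon\sqrt{\operatorname{Var}_0f}\Big)\le3^{-p}.
$$

*Proof of Lemma A.2.* We may assume that $f$ is not constant. Let $J=|V_{S,S'}|$. By (2), $\Pr(J=j)\ge\zeta\Pr(J=j+1)$ for every $j\ge0$. Summing over $j\ge i$ gives $\Pr(J\ge i)\ge\zeta\Pr(J\ge i+1)$, and so

$$
\Pr(J\ge i)\le\zeta^{-i},\qquad i=0,1,2,\dots
\tag{7}
$$

Thus $J\log\zeta$ is stochastically dominated by a standard exponential variable, whose $2p$-th moment is $(2p)!$. It follows that $\operatorname{Ave}J^{2p}\le(2p/\log\zeta)^{2p}$.

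Tensor powers satisfy $\langle a^{\otimes p},b^{\otimes p}\rangle=\langle a,b\rangle^p$. By independence, $\|\operatorname{Ave}[m_S^{\otimes p}]\|^2=\operatorname{Ave}[\langle m_S,m_{S'}\rangle^p]$. The Cauchy–Schwarz inequality and Lemma A.1 now give

$$
\operatorname{Ave}\big[\langle\hat f,m_S\rangle^p\big]
=\big\langle\hat f^{\otimes p},\operatorname{Ave}[m_S^{\otimes p}]\big\rangle
\le\|\hat f\|^p\sqrt{\operatorname{Ave}\big[(2\theta^2J^2)^p\big]}
\le\Big(\frac{2\sqrt2\,p\theta}{\log\zeta}\,\|\hat f\|\Big)^p .
$$

The right side is at most $(\varepsilon\|\hat f\|/3)^p$. As $p$ is even, Markov's inequality and (4) finish the proof. □

### A.3. The oracle

*Proof of Theorem 3.1.* Take $p=2\lceil(\eta+1)\log d\rceil\le4(\eta+1)\log d$ in Lemma A.2. By (3) and $\lambda\ge\log(1/\xi)/n$,

$$
\varepsilon\le36(\eta+1)\kappa\sqrt\lambda=\sqrt\lambda/4,
\qquad
2T\,3^{-p}\le2d^{-\eta-2}\le1/d .
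\tag{8}
$$

We claim that, for each fixed query $q$,

$$
\Pr\big(|\mathbb E_Sq-\mathbb E_0q|>\tau_q(S)\big)\le2\cdot3^{-p}.
\tag{9}
$$

Put $g=q-\mathbb E_0q$ and $\sigma=\sqrt{\operatorname{Var}_0q}$. Then $|g|\le2M$, so $\operatorname{Var}_0(g^2)\le\mathbb E_0g^4\le4M^2\sigma^2$. Apply Lemma A.2 to $g$ and to $g^2$. Except with probability at most $2\cdot3^{-p}$,

$$
|\mathbb E_Sg|\le\varepsilon\sigma
\qquad\text{and}\qquad
\mathbb E_Sg^2\ge\sigma^2-2M\varepsilon\sigma .
$$

Since $(\mathbb E_Sg)^2\le2M|\mathbb E_Sg|$, these imply $\operatorname{Var}_Sq\ge\sigma^2-4M\varepsilon\sigma$. There are two cases.

- If $\sigma\le8M\varepsilon$, then $|\mathbb E_Sg|\le8M\varepsilon^2\le M\lambda/2$.
- If $\sigma>8M\varepsilon$, then $\operatorname{Var}_Sq\ge\sigma^2/2$, so $|\mathbb E_Sg|\le\varepsilon\sqrt{2\operatorname{Var}_Sq}\le\sqrt{2\lambda\operatorname{Var}_Sq}$.

In both cases $|\mathbb E_Sg|\le\tau_q(S)$ by (1), which proves (9).

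Let the oracle answer $\mathbb E_0q$ whenever this value is within tolerance of the true expectation, and answer the true expectation otherwise. It satisfies Definition 2.1 with probability one. Under the null it always answers $\mathbb E_0q$.

Fix the internal randomness of the algorithm and the test, if there is any. The run under the null then consists of at most $T$ fixed queries. By (8), (9) and a union bound, for at least a fraction $1-1/d$ of the graphs $S\in\mathcal E$, the oracle gives the null answer to all of these queries. For such $S$, induction on the rounds shows that the runs under $\mathbb P_S$ and $\mathbb P_0$ coincide, so the test returns the same value. Averaging over the internal randomness gives

$$
\mathbb P_0(\psi=1)+\operatorname{Ave}\big[\mathbb P_S(\psi=0)\big]\ge1-1/d .
$$

Since $\mathcal E\subset\mathcal C_1$, the risk is at least $1-1/d$. In the deterministic case, at least one $S\in\mathcal E$ produces the same output as the null. The test errs with certainty under one of these two graphs, so the risk equals one. □
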